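# On closed-form invariants of the majorant generator for an inverse free Broyden's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-local analysis of secant-type methods with regularly continuous divided differences leads to a scalar recursion, the generator. It is built from a regularity modulus $w$, a center modulus $w_0\le w$, and parameters $a\le a_0$. If $w=w_0$ is linear, the generator has a polynomial invariant, which yields a Kantorovich-type criterion. We consider the power moduli $w=ct^p$, $w_0=c_0t^p$, $0<p\le1$, and, when $a=a_0$, all moduli obtained by multiplying $t^p$ by positive analytic functions on $[0,\infty)$. Within these classes, no other generator has a nonconstant differentially algebraic invariant near a fixed point. For power moduli with $a=a_0$ we also determine the exact convergence region of the generator. Its boundary is an analytic curve that satisfies no algebraic differential equation unless $p=1$ and $c=c_0$.

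*AMS Mathematics Subject Classification (2020):* 65J15; 47J25; 12H05; 37F80

*Key words and phrases:* Broyden's method; secant method; regularly continuous divided differences; majorizing sequence; invariant; differential transcendence

## 1. Introduction

Let $F$ be a continuous operator between Hilbert spaces, defined on an open convex set $\Omega$, and consider the equation

$$F(x)=0. \tag{1.1}$$

The inverse free Broyden's method (BM) and the secant method both have the form

$$x_{n+1}=x_n-A_nF(x_n),\qquad A_{n+1}\big(F(x_{n+1})-F(x_n)\big)=x_{n+1}-x_n. \tag{1.2}$$

Galperin [12, 13] analyzed such methods by treating $A_n^{-1}$ as a divided difference (dd) $[x_n,x_{n-1};F]$ that is regularly continuous with a modulus $w$. Argyros and George [3] added a center modulus $w_0\le w$. In these studies the distances $\|x_n-x_0\|$, $\|x_n-x_{n-1}\|$ and $\|x_{n+1}-x_n\|$ are majorized by an orbit $q_n=(t_n,\gamma_n,\delta_n)$ of the *generator* $\chi$ (see [3, (3.13) and Remark 3.2]):

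$$t_+=t+\delta,\qquad \gamma_+=\delta,\qquad \delta_+=\delta\,\frac{w(a-2t+\gamma)-w(a-2t-\delta)}{w_0(a_0-2t-\delta)}. \tag{1.3}$$

The numbers $a\le a_0$ come from the initial data, and the convergence condition is

$$2t_n+\delta_n<a\quad\text{for each } n\ge0. \tag{1.4}$$

If $w=w_0$ is linear and $a=a_0$, then

$$\Gamma(q)=(a_0/2-t)^2-\delta(a_0-2t+\gamma) \tag{1.5}$$

is an invariant of $\chi$. For $t_0=0$ it reduces (1.4) to the single inequality $4\delta_0(a+\gamma_0)\le a^2$; see [3, Lemma 4.1].

The other cases are less satisfactory. For two different Lipschitz constants, [3, Section 4] gives up the center constant in the generator in order to use (1.5). Other papers give successively weaker sufficient conditions for secant majorants with two constants [2, 4]. For nonlinear $w$, the invariant used in [3, 13] is the limit $t_\infty$ itself, so it is defined only through the whole orbit.

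We therefore ask: *for which moduli does the generator have an invariant in closed form?* We take "closed form" in the broad sense of being differentially algebraic. This includes everything built from algebraic functions, exponentials, logarithms, antiderivatives, compositions and inverse functions. We prove the following.

* Let $w=ct^p$ and $w_0=c_0t^p$, with $0<p\le1$, $0<c_0\le c$ and $a=a_0$. For $t_0=0$, condition (1.4) holds exactly when $\delta_0\le a\beta(\gamma_0/a)$, where $\beta$ is an analytic function (Theorem 2.3). Unless $p=1$ and $c=c_0$, this function satisfies no algebraic differential equation (Theorem 3.4).
* Let $w=t^ph(t)$ and $w_0=t^ph_0(t)$ be moduli, with $h\ge h_0>0$ analytic on $[0,\infty)$. Assume that $a=a_0$, or that $h$ and $h_0$ are constant. Then a nonconstant differentially algebraic invariant exists near a fixed point if and only if $w=w_0$ is linear (Theorem 4.3).

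To our knowledge, this question has not been considered before. The closest results concern maps of one variable: Ritt's theorem on Poincaré functions [17] and its Galois-theoretic proofs [6, 7]. We borrow their strategy of reducing an arbitrary differential equation to an invariant one of low order. Our reduction in the plane is an elementary counterpart of Lie's classification of planar pseudogroups. Invariant foliations and webs of rational maps are studied in [5, 11], but our maps need not be rational or even algebraic.

Section 2 contains preliminaries and the exact convergence region. Section 3 analyzes its boundary, and Section 4 classifies the invariants. In Section 5 we return to the two special cases of [3].

## 2. Preliminaries: the generator and its convergence region

Throughout, $w$ and $w_0$ are increasing and concave on $[0,\infty)$, and vanish at $0$.

**Definition 2.1.** An analytic function is *differentially algebraic* if the field generated over $\mathbb C$ by it and all its partial derivatives has finite transcendence degree. In one variable, this means that $P(u,f,f',\dots,f^{(n)})=0$ for some nonzero polynomial $P$. Otherwise the function is *differentially transcendental*.

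An *invariant* of $\chi$ is a function $\Gamma$, analytic near a fixed point $(t_*,0,0)$ with $t_*<a/2$, such that $\Gamma\circ\chi=\Gamma$.

We use three published results.

**Proposition 2.2.**

(a) [14] *The local stable manifold of a hyperbolic fixed point of an analytic local diffeomorphism is analytic.*

(b) (Darboux–Jouanolou [16]) *A foliation of $\mathbb C^2$ defined by a polynomial 1-form and having infinitely many invariant irreducible algebraic curves has a nonconstant rational first integral.*

(c) ([1, Theorem 1.2, Case Q]; see also [15]) *Let $\lambda\in\mathbb C\setminus\{0\}$ not be a root of unity. Let $G$ be a power series satisfying $G(s)=A(s)G(\lambda s)+H(s)$, with $A$ and $H$ rational. Then $G$ is rational or differentially transcendental.*

The theorem in [1] is stated for homogeneous equations. If $H\ne0$, dividing by $H$ and taking a difference gives such an equation.

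Put $b=a-2t$, $u=\gamma/b$ and $v=\delta/b$. Then (1.3) becomes

$$b_+=b(1-2v),\qquad u_+=U:=\frac{v}{1-2v},\qquad v_+=U\,\frac{w(b(1+u))-w(b(1-v))}{w_0(b(1-v)+a_0-a)}. \tag{2.1}$$

For $b>0$ and $u,v\ge0$, condition (1.4) says that $v_n<1/2$ for all $n$. We then call the initial point *admissible*, and we have

$$a-2t_\infty=b\prod_{n\ge0}(1-2v_n). \tag{2.2}$$

Until the end of Section 3, let $w=ct^p$, $w_0=c_0t^p$, $0<p\le1$, $\kappa=c/c_0\ge1$ and $a=a_0$. Then $(u,v)$ evolves independently of $b$, by the map

$$T(u,v)=(U,V),\qquad V=\kappa U(\rho^p-1),\qquad \rho=\frac{1+u}{1-v}. \tag{2.3}$$

Its admissible fixed points are $O=(0,0)$ and

$$S=(u_*,v_*)=\Big(\frac{z-1}{2},\frac{z-1}{2z}\Big),\qquad\text{where } z>1,\quad \kappa z(z^p-1)=1.$$

At $S$ we have $\rho=z$ and

$$DT(S)=\begin{pmatrix}0&z^2\\ \alpha&z(1+\alpha)\end{pmatrix},\qquad \alpha=\kappa pz^p\,\frac{z-1}{z+1}.$$

Concavity gives $pz^{p-1}(z-1)\le z^p-1$, so $0<\alpha\le1/(z+1)$. The characteristic polynomial is therefore positive at $-1$ and negative at $0$ and $1$. Thus $S$ is a saddle, with eigenvalues $\lambda_s\in(-1,0)$ and $\lambda_u>1$.

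**Theorem 2.3.** *There is a strictly decreasing analytic function $\beta:[0,\infty)\to(0,1/2)$, tending to $0$ at infinity, such that $(u,v)$ is admissible if and only if $v\le\beta(u)$. Moreover:*

(a) *if $v<\beta(u)$, the orbit tends to $O$, and $t_\infty<a/2$;*

(b) *if $v=\beta(u)$, the orbit stays on the graph $W$ of $\beta$ and tends to $S$, and $t_\infty=a/2$.*

**Proof.** The map $T$ preserves the coordinatewise order. As $v\to1/2$, we have $V\to\infty$ uniformly in $u\ge0$. Admissible orbits therefore stay uniformly away from $v=1/2$, and the admissible set $Q$ is closed.

Let $Q_0\subset Q$ consist of the points attracted to $O$. It contains the axis $v=0$. It is relatively open in the quadrant, because $DT(O)$ is nilpotent. Hence $\beta(u)=\max\{v:(u,v)\in Q\}$ is positive, and $(u,\beta(u))\notin Q_0$.

Let $0<v<\beta(u)$. Denote the orbit of $(u,\beta(u))$ by $(\bar u_n,\bar v_n)$, and put $\theta_n=v_n/\bar v_n$. By (2.3) and induction,

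$$\theta_{n+1}\le\theta_n\frac{1-2\bar v_n}{1-2v_n}\le\theta_n\big(1-2(1-\theta_0)\bar v_n\big).$$

Since $\bar v_n\not\to0$, we get $\theta_n\to0$. Thus $Q_0=\{v<\beta(u)\}$. It follows that $\beta$ is continuous and nonincreasing, and that $T$ maps $W=Q\setminus Q_0$ into itself:

$$\beta(g(u))=V(u,\beta(u)),\qquad g=\frac{\beta}{1-2\beta}. \tag{2.4}$$

Since $V$ is strictly increasing in $u$, (2.4) shows that $\beta$ is injective. Also $\beta(\infty)=0$, because $\kappa\beta(u)((1+u)^p-1)<1/2$.

The function $g$ is bounded, continuous and decreasing, so each of its orbits tends to a fixed point or a 2-cycle. Suppose that $W$ contains a 2-cycle with $v_0>v_1$, and put $z_i=1/(1-2v_i)$. Then

$$\rho_i-1=\frac{z_0z_1-1}{1+z_i},\qquad \frac{v_{1-i}}{v_i}=\kappa(z_0z_1-1)\,\frac{z_i}{1+z_i}\,\frac{\rho_i^p-1}{\rho_i-1}.$$

Here $z_0>z_1$ and $\rho_0<\rho_1$. Concavity gives $v_1/v_0>v_0/v_1$, a contradiction. So every orbit on $W$ tends to $S$.

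The local stable manifold of $S$ is tangent to $(z^2,\lambda_s)$ and is contained in $W$. Hence $\beta$ is analytic near $u_*$. If $\beta$ is analytic near $g(u)$, then $\partial_v[V-\beta(U)]>0$ at $(u,\beta(u))$. By (2.4) and the implicit function theorem, $\beta$ is then analytic near $u$. This proves analyticity everywhere, including at $u=0$. The assertions about $t_\infty$ follow from (2.2). ∎

Letting $u\to\infty$ in (2.4), we also obtain

$$\beta(u)\sim\frac{\beta(0)}{\kappa}\,u^{-p}. \tag{2.5}$$

For $p=\kappa=1$, the criterion recalled in the introduction gives $\beta(u)=1/(4(1+u))$.

## 3. Analysis of the convergence boundary

We write $r=v/u$. The inverse of $T$ is

$$\Phi(u,v)=\Big(\frac{1+u}{1+2u}\,\vartheta-1,\ \frac{u}{1+2u}\Big),\qquad \vartheta=(1+r/\kappa)^{1/p}. \tag{3.1}$$

Replacing $\rho^p$ by $\zeta\rho^p$ in (2.3) replaces $T$ by $M_\zeta\circ T$, where

$$M_\zeta(u,v)=\big(u,\ \zeta(v+\kappa u)-\kappa u\big). \tag{3.2}$$

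**Lemma 3.1.** *If $\beta$ is algebraic, then $p=\kappa=1$.*

**Proof.** By (2.5), $p$ is rational, say $p=k/l$ in lowest terms. Let $C=\{P=0\}$ be the irreducible complex curve containing $W$, and let $n$ be its degree. Let $E$ be its function field, viewed as a field of functions on $W$. For $f\in E$, write $\deg f=[E:\mathbb C(f)]$ and $\sigma f=f\circ T$.

*Step 1: degrees.* Put $\tau=\rho^{1/l}$ and $E'=E(\tau)=\mathbb C(v,\tau)$. The degree $d=[E':E]$ divides $l$. We have

$$\sigma E=\mathbb C(v,\tau^k),\qquad \tau^k=\sigma(1+r/\kappa).$$

The function $1+r/\kappa$ has a simple pole on the branch of $W$ through $(0,\beta(0))$. Eisenstein's criterion therefore gives $[E':\sigma E]=k$. The automorphisms of this extension show that $C$ is invariant under $(1+u,v)\mapsto(\varepsilon(1+u),v)$ whenever $\varepsilon^k=1$.

Let $m,m'\ge0$ be the multiplicities of $C$ at $O$ and at $(-1,1)$. Projection from these points gives $\deg r=n-m$ and $\deg\rho=n-m'$. Computing the degrees of $\tau$ and of $\sigma u=U$ in $E'$, we find

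$$d(n-m')=l(n-m),\qquad d\deg v=k\deg u. \tag{3.3}$$

*Step 2: $m=0$.* Suppose that $m>0$. Consider the places $\nu$ of $E'$ at which both $U$ and $V$ vanish. The sum of $\min\{\nu(U),\nu(V)\}$ over them is $km$. They include all places centered at the $k$ points $(\varepsilon-1,0)$, and at these places the minimum equals $\nu(v)$. These places contribute at least $dkm$, so $d=1$.

Now (3.3) gives $m\ge(l-1)(n-m)$. The additional zero of $u$ at $(0,\beta(0))$ gives $\deg u>m$, so $km<\deg v\le n$. Together these inequalities imply $(k-1)(l-1)<1$. Since $k\le l$, we get $k=1$.

Thus $T$ induces an automorphism of the normalization of the projective closure of $C$. It has a fixed point with multiplier $\lambda_s$, where $|\lambda_s|<1$. The normalization is therefore a sphere. In a suitable coordinate $s$, the automorphism is $s\mapsto\mu s$ with $\mu=1/\lambda_s$, and $s=\infty$ corresponds to $S$. The places centered at $O$ form a finite set that is mapped into itself, so this set is $\{s=0\}$.

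Write $(u,v)=\psi(s)=\sum_{j\ge m}\psi_js^j$, with $\psi_m\ne0$. Near $s=0$,

$$\psi(\mu s)=M_\zeta T(\psi(s)),$$

where $\zeta^l=1$ and $T$ is taken with the principal branch of $\rho^p$. The differential of $M_\zeta T$ at $O$ has eigenvalues $0$ and $\kappa(\zeta-1)$. Comparing coefficients of $s^m$ shows that $\mu^m$ is an eigenvalue. Hence $\zeta\ne1$ and $l\ge2$.

If $m>1$, there is a least $j$ not divisible by $m$ with $\psi_j\ne0$, since $u$ and $v$ generate $\mathbb C(s)$. Nonlinear terms do not contribute to the coefficient of $s^j$, so $\mu^j$ would be a second nonzero eigenvalue. Hence $m=1$, and $\deg r\le m/(l-1)\le1$. But (2.5) gives $r\sim\mathrm{const}\cdot u^{-1-p}$, so $r$ has a multiple zero. This contradiction proves $m=0$.

*Step 3: a polynomial identity.* By (3.3), $d=l$ and $m'=0$. Normalize $P(O)=1$. The automorphisms of $E'/E$ show that $C$ is invariant under $M_\zeta$ for $\zeta^l=1$. Thus $P\circ M_\zeta=P$, and $P$ is a polynomial in $u$ and $(v+\kappa u)^l$.

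Consequently $P\circ T\in\mathbb C(v)[u]$. Its degree in $u$ is $(k/l)\deg_vP$, which equals $\deg_uP$ by (3.3). Since it vanishes on $W$,

$$P\circ T=\varphi(v)P \tag{3.4}$$

for a rational function $\varphi$. Setting $v=0$ gives $P(u,0)=1$. Setting $u=-v$ then gives $\varphi(v)=1/P(-v,v)$. This is regular at $v=1$, because $m'=0$.

Write $P=1+\sum_{j\ge i}P_j(u)v^j$, with $i\ge1$ and $P_i\ne0$. The coefficient of $v^i$ in (3.4) gives

$$P_i(u)=P_i(0)\big[1+\kappa^i((1+u)^p-1)^i\big]. \tag{3.5}$$

So $((1+u)^p-1)^i$ is a polynomial. It has a zero of order $i$ and grows like $u^{pi}$, whence $p=1$.

Now $V=\kappa U(u+v)/(1-v)$. Expand both sides of (3.4) in powers of $u+v$ over $\mathbb C(v)$. The coefficient $P_i(U)(\kappa U/(1-v))^i$ must be regular at $v=1$, where $U=-1$. Thus $P_i(-1)=0$. By (3.5), $1+(-\kappa)^i=0$, so $\kappa=1$. ∎

A *web* is a finite set of direction fields, given by a squarefree form $\sum_{j=0}^N a_j\,du^{N-j}dv^j$ with $N\ge1$, up to a factor. A *projective connection* is an equation

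$$v''=a_0+a_1v'+a_2(v')^2+a_3(v')^3.$$

In this section the $a_j$ denote coefficient functions, which here are rational in $u,v$. Both kinds of structure keep their form under changes of coordinates.

**Lemma 3.2.** *If $\beta$ is differentially algebraic but not algebraic, then $T$ preserves a web or a projective connection.*

**Proof.** Let $J^n$ be the variety of $n$-jets of smooth unparametrized curves in $\mathbb C^2$. It has two charts, with coordinates $(u,v,v',\dots,v^{(n)})$ and $(u,v,u',\dots,u^{(n)})$. For $n\ge2$, the projection $J^n\to J^{n-1}$ is a bundle of affine lines.

At each point $y$ of the strip $(0,\infty)\times(0,1/2)$, the map $T$ is locally biholomorphic. It induces algebraic isomorphisms $J^n_y\to J^n_{Ty}$, which are affine on those lines.

Call a nonempty algebraic hypersurface $Z\subset J^n$, $n\ge1$, an *equation of order $n$* if each of its components dominates $J^{n-1}$. Call it *invariant* if $T(Z_y)=Z_{Ty}$ for generic $y$, that is, for $y$ outside a proper analytic subset of the strip.

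*Step 1: an invariant equation exists.* Let $P=0$ be an irreducible differential equation for $\beta$, of least order $n\ge1$. The hypersurface $Z$ that it defines is the Zariski closure of the $n$-jets of $W$.

By (3.1), $v^{(j)}\circ\Phi$ is $\vartheta^{-j}$ times a rational function on $J^n$. Its denominator does not vanish identically along $W$, since $\Phi$ maps the arc of $W$ over $0<u<g(0)$ into the graph $W$. So $P\circ\Phi$ is a finite sum $\sum_iP_i\vartheta^i$ with rational coefficients $P_i$, and it vanishes on this arc. If $p=k/l$ in lowest terms, then $\vartheta^k$ is rational, and we arrange that $0\le i<k$.

Along $W$, each $P_i$ is meromorphic at $u=0$, while $\vartheta$ is $u^{-1/p}$ times an analytic unit. The exponents $i/p$ are distinct modulo $\mathbb Z$, whether or not $p$ is rational. Therefore each $P_i$ vanishes along $W$, and hence on $Z$.

It follows that $\Phi(Z_{Ty})\subset Z_y$ for generic $y$. Both sets have the same number of points over a generic $(n-1)$-jet, and all their components dominate $J_y^{n-1}$. So they are equal.

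*Step 2: lowering the order.* Now take an invariant equation of least possible order $n$, no longer required to hold on $W$. If $n=1$, it is a web.

Let $n\ge2$. Taking the barycenter of its points in each generic affine fiber gives an invariant rational section of $J^n\to J^{n-1}$. In the two charts we write it as $v^{(n)}=R$ and $u^{(n)}=\tilde R$.

Consider the components of its polar set that dominate $\mathbb C^2$. Each is the preimage of an equation of some order between $1$ and $n-1$. On generic fibers, $T$ preserves the polar set and respects these orders. The components of any one order would thus give an invariant equation of order less than $n$, so there are none. Hence $R$ is a polynomial in $v',\dots,v^{(n-1)}$, and $\tilde R$ is a polynomial in $u',\dots,u^{(n-1)}$.

If $n=2$, the relations $u'=1/v'$ and $u''=-v''/(v')^3$ force $\deg_{v'}R\le3$. We have found a projective connection.

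Suppose that $n\ge3$. Give $u^{(j)}$ and $v^{(j)}$ the weight $j-1$. Repeated differentiation shows that the change of chart preserves weights and that, for $j\ge3$,

$$u^{(j)}=-\frac{v^{(j)}}{(v')^{j+1}}+C_j\frac{v''v^{(j-1)}}{(v')^{j+2}}+\text{terms in } v',\dots,v^{(j-2)}.$$

Here $C_3=3$, $C_4=10$, and $C_{j+1}=C_j+j+1$ for $j\ge4$. Let the polynomials $A(v')$ and $\tilde A(u')$ be the coefficients of $v''v^{(n-1)}$ in $R$ and of $u''u^{(n-1)}$ in $\tilde R$. Comparing coefficients of $v''v^{(n-1)}$ gives

$$\tilde A(1/v')\,(v')^{-n-3}=-A(v')\,(v')^{-n-1}+C_n(v')^{-n-2}.$$

The power $(v')^{-n-2}$ occurs only in the last term, and $C_n>0$. So $n\ge3$ is impossible. ∎

We next determine the invariant structures near $O$. In the coordinates $(u,r)$,

$$T(u,r)=\Big(\frac{ur}{1-2ur},\ \kappa p\,u(1+r)e(u,r)\Big), \tag{3.6}$$

where $e$ is holomorphic near the complex line $u=0$ and equals $1$ on it. Put $\mu_\pm=(1\pm\sqrt5)/2$. Part (a) of the next lemma is a Böttcher-type normal form of a known kind; compare [10].

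**Lemma 3.3.**

(a) *Near $(u,r)=(0,0)$ there are holomorphic coordinates $\xi,\eta$, with $\xi/u$ and $\eta/r$ units, in which $T(\xi,\eta)=(\xi\eta,\xi)$.*

(b) *Let $\omega_\pm=\mu_\pm\,d\xi/\xi+d\eta/\eta$. Near this point, an invariant web is given by $\omega_+$, $\omega_-$ or $\omega_+\omega_-$. An invariant projective connection is given by*

$$\eta''=(\eta')^2/\eta-\eta'/\xi. \tag{3.7}$$

(c) *Neither $\omega_+$ nor $\omega_-$ has a nonconstant meromorphic first integral at this point.*

**Proof.** (a) With $\tilde u=\kappa pu$, the map is $(\tilde ur\exp\varphi_1,\ \tilde u\exp\varphi_2)$, where $\varphi=(\varphi_1,\varphi_2)^{\mathsf T}$ is holomorphic and vanishes at the origin. Since $T^2$ vanishes to second order, the series

$$\psi=\sum_{n\ge0}K^{-n-1}\,\varphi\circ T^n,\qquad K=\begin{pmatrix}1&1\\1&0\end{pmatrix},$$

converges near the origin. It satisfies $\psi\circ T=K\psi-\varphi$. Take $\xi=\tilde u\exp\psi_1$ and $\eta=r\exp\psi_2$.

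(b) The identities expressing invariance extend to this neighborhood by analytic continuation. Give $\xi$ and $\eta$ the weights $\mu_+$ and $1$. Every nonzero meromorphic germ $f$ then has a unique leading Laurent monomial $C\xi^i\eta^j$, of least weight. Composition with $T$ multiplies weights by $\mu_+$, so the leading monomial of $f\circ T$ is $C\xi^{i+j}\eta^i$. Consequently, for a constant $\lambda$,

$$f\circ T=\lambda f,\quad \lambda\ne1\quad\Longrightarrow\quad f=0. \tag{3.8}$$

We have $T^*\omega_\pm=\mu_\pm\omega_\pm$. Write an invariant web as $\sum a_j\omega_+^j\omega_-^{N-j}$. Applying (3.8) to the ratios of its coefficients shows that only one of them is nonzero. Since the form is squarefree, this leaves the three stated possibilities.

In the local coordinates $s_\pm=\mu_\pm\log\xi+\log\eta$, a projective connection reads

$$\frac{d^2s_-}{ds_+^2}=\sum_{j=0}^3a_j\Big(\frac{ds_-}{ds_+}\Big)^j,$$

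with $a_j$ meromorphic in $\xi,\eta$. Invariance gives $a_j\circ T=\mu_-^{1-j}\mu_+^{j-2}a_j$. The factor has modulus $\mu_+^{2j-3}\ne1$. So all $a_j$ vanish by (3.8), and the equation is (3.7).

(c) Subtract a constant from a nonconstant germ $f$, so that its leading exponent $(i,j)$ is nonzero. The vector field $\xi\partial_\xi-\mu_\pm\eta\partial_\eta$, which spans the kernel of $\omega_\pm$, multiplies the leading monomial by $i-\mu_\pm j\ne0$. So it does not annihilate $f$. ∎

**Theorem 3.4.** *Let $0<p\le1$ and $\kappa\ge1$. The function $\beta$ is differentially algebraic if and only if $p=\kappa=1$.*

**Proof.** For $p=\kappa=1$ it is rational. Otherwise, suppose that it is differentially algebraic. By Lemmas 3.1–3.3, $T$ preserves one of the following structures:

1. a projective connection with a pole along $L_0=\{v=0\}$;
2. a web of two directions that coincide along $L_0$;
3. a foliation that leaves $L_0$ invariant and has no nonconstant meromorphic first integral at $(u,r)=(0,0)$.

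*The case $p<1$.* Invariance is an identity between rational functions of $u$, $v$ and $\rho^p$. Continuing it around $u=-1$ shows that $M_\zeta T$ also preserves the structure, where $\zeta=e^{2\pi ip}\ne1$. Hence so does $M_\zeta$.

In the coordinates $(u,r)$, the map $M_\zeta$ is biholomorphic. It sends $(0,0)$ to $(0,r_0)$ and the line $r=0$ to the line $r=r_0$, where $r_0=\kappa(\zeta-1)$. We have $r_0\ne0$, and $r_0\ne-1$ because $\kappa\ge1$.

By (3.6), both $\xi\circ T$ and $\eta\circ T$ are $u$ times a unit near $(0,r_0)$. Moreover, $T$ is locally biholomorphic there off the line $u=0$. Pull back the structure of Lemma 3.3(b) by $T$. In cases 1 and 2 we find no pole, and no coincidence of directions, along $r=r_0$. In case 3, the form $u\,T^*\omega_\pm$ is holomorphic and equals $(\mu_\pm+1)\,du\ne0$ at $(0,r_0)$, so the foliation has a nonconstant holomorphic first integral there. Each conclusion contradicts invariance under $M_\zeta$.

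*The case $p=1$, $\kappa>1$.* Now $T$ is an algebraic isomorphism from $\{v\ne0,\frac12,1\}$ onto $\{u\ne0,-\frac12,-1\}$. As long as $L_j$ is not a vertical line, let $L_{j+1}$ be the closure of $\Phi(L_j)$. The function $v_j=v\circ T^j$ vanishes identically on $L_j$.

We claim that no $L_j$ is vertical. Start from a point $(u_0,\varepsilon)$ of a vertical line. Then $u_1=\varepsilon/(1-2\varepsilon)$ and $r_1=\kappa(u_0+\varepsilon)/(1-\varepsilon)$. Since $\kappa\ne1$, the series $r_1$ is neither identically $0$ nor identically $-1$. By (3.6), for all $j\ge2$ both $u_j$ and $r_j$ are nonzero power series in $\varepsilon$ without constant term. Thus no $v_j$ vanishes identically on this line, which proves the claim.

The curves $L_j$ are distinct. Indeed, $L_i=L_j$ with $i<j$ would give $L_0=L_{j-i}$, whereas $L_{j-i}$ meets $\{v\ne0\}$ by construction.

At a generic point of $L_j$, the map $T^j$ is a local isomorphism carrying $L_j$ to $L_0$. Cases 1 and 2 would therefore give infinitely many polar curves, or infinitely many components of a discriminant. Both are impossible. In case 3, every $L_j$ is invariant for the foliation. Proposition 2.2(b) then gives a nonconstant rational first integral, again a contradiction. ∎

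## 4. Invariants of the generator

We now consider moduli of the form

$$w(t)=t^ph(t),\quad w_0(t)=t^ph_0(t),\quad 0<p\le1,\quad h\ge h_0>0\ \text{ analytic on }[0,\infty), \tag{4.1}$$

and assume that

$$a=a_0,\qquad\text{or}\qquad a<a_0\ \text{ and } h,h_0\text{ are constant}. \tag{4.2}$$

Let $T$, $\beta$ and $Q_0$ correspond to $p$ and $\kappa=h(0)/h_0(0)$. Put $\hat b=b$ if $a=a_0$, and $\hat b=1/b$ otherwise. In these two cases, the last component of (2.1) is, respectively,

$$U\,\frac{\rho^ph(b(1+u))-h(b(1-v))}{h_0(b(1-v))}\qquad\text{and}\qquad V\cdot\Big(1+\frac{(a_0-a)\hat b}{1-v}\Big)^{-p}.$$

So $\chi$ extends analytically to the plane $\hat b=0$, and acts on it as $T$.

Near each point $(\hat b_*,0,0)$ with $\hat b_*\ge0$, we have $u_+=O(|v|)$ and $v_+=O(|v|(|u|+|v|))$, also for complex arguments. Nearby orbits therefore converge uniformly and geometrically to fixed points. Hence

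$$B(\hat b,u,v)=\prod_{n\ge0}(1-2v_n)$$

is analytic and positive on the relatively open set of admissible points attracted to this half-line of fixed points. Let $\mathcal G$ be the component of that set containing the half-line. It contains $\{0\}\times Q_0$.

Since $B_v=-2$ on the half-line, the operator

$$\mathcal D=\partial_u-(B_u/B_v)\,\partial_v$$

acts on meromorphic functions on $\mathcal G$. It differentiates along the level curves of $B$ at fixed $\hat b$.

**Lemma 4.1.** *If $\chi$ has a nonconstant differentially algebraic invariant, then there is a nonzero polynomial $P$ with constant coefficients such that*

$$P(u,v,\mathcal Dv,\dots,\mathcal D^nv)=0\quad\text{on }\mathcal G. \tag{4.3}$$

**Proof.** An invariant satisfies $\Gamma(q)=\Gamma(t_\infty(q),0,0)$. By (2.2), it equals $f(bB)$ for a nonconstant analytic function $f$. Thus $B_u/B_v=\Gamma_\gamma/\Gamma_\delta$.

All the functions $u,v,\mathcal Dv,\mathcal D^2v,\dots$ therefore lie in the field generated by $t,\gamma,\delta$ and the partial derivatives of $\Gamma$. This field has finite transcendence degree, so they are algebraically dependent. The relation extends to $\mathcal G$ by analytic continuation. ∎

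Suppose that $a=a_0$. At $(0,u_*,v_*)$, the map $\chi$ has eigenvalues $1/z$, $\lambda_s$ and $\lambda_u$. Its stable plane meets $b=0$ in the stable line of $T$, which is not vertical. So its local stable manifold is an analytic graph $v=\hat\beta(b,u)$, with $\hat\beta(0,u)=\beta(u)$.

The next proof uses the standard rescaling near a saddle; compare [8].

**Lemma 4.2.** *If $a=a_0$ and (4.3) holds, then $u\mapsto\hat\beta(b,u)$ solves $P(u,v,v',\dots,v^{(n)})=0$ for every sufficiently small $b$.*

**Proof.** Use the coordinates $s=(b,u-u_*)$ and $e=\hat\beta(b,u)-v$. Then $e_+=e\Lambda(s,e)$, with $\Lambda(0,0)=\lambda_u$. In a small complex neighborhood of the origin, with a suitable norm and some $\theta<1$,

$$|s_+|\le\theta|s|+C|e|,\qquad |e|\le\theta|e_+|.$$

Every orbit segment in this neighborhood therefore satisfies

$$\sum_{j\le N}(|s_j|+|e_j|)\le C'(|s_0|+|e_N|).$$

After shrinking the neighborhood, it follows that both products

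$$\prod_{j<N}\frac{\Lambda(s_j,e_j)}{\lambda_u}\qquad\text{and}\qquad \Pi_N=\prod_{j<N}z(1-2v_j)$$

have modulus between $1/2$ and $2$.

By induction on the number of steps, the orbit of $(s,\lambda_u^{-N}y)$ stays in the neighborhood for $N$ steps, whenever $(s,y)$ lies in a small polydisc independent of $N$. The maps $\Psi_N(s,y)=\chi^N(s,\lambda_u^{-N}y)$ and the corresponding products $\Pi_N(s,y)$ are holomorphic and uniformly bounded there. By Montel's theorem, they converge along a subsequence to limits $\Psi$ and $\Pi$.

For small real $y>0$, the point $\Psi(0,y)$ lies in the plane $b=0$ and has $y/2\le e\le2y$. So it belongs to $\{0\}\times Q_0$. Near $(0,y)$ we consequently have, along the subsequence, the uniform convergence of holomorphic functions

$$z^NB(s,\lambda_u^{-N}y)=\Pi_N\cdot B\circ\Psi_N\ \longrightarrow\ B_*:=\Pi\cdot B\circ\Psi.$$

Here $B_*(0,y)>0$. Also $B_*(0,y)\to0$ as $y\to0^+$. Indeed, $\Psi(0,y)$ tends to the saddle, and $B$ is bounded above by its $j$-th partial product, which equals $z^{-j}$ at the saddle.

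Choose $y_1>0$ with $\partial_yB_*(0,y_1)\ne0$. For large $N$ in the subsequence, the equation $z^NB(s,\lambda_u^{-N}y)=B_*(0,y_1)$ has a simple holomorphic solution $y=Y_N(s)$. These solutions are uniformly bounded on a fixed neighborhood of $s=0$. For each $b$, the curve

$$v=\hat\beta(b,u)-\lambda_u^{-N}Y_N(b,u-u_*)$$

is a level curve of $B$, so it solves $P=0$. These curves converge to $v=\hat\beta(b,u)$ with all derivatives, which proves the lemma. ∎

**Theorem 4.3.** *Suppose that (4.1) and (4.2) hold. The generator (1.3) has a nonconstant differentially algebraic invariant if and only if $w(t)=w_0(t)=ct$ for some $c>0$.*

**Proof.** In the linear case, (1.5) is an invariant.

Conversely, suppose that such an invariant exists, so that (4.3) holds. If $a<a_0$, restrict (4.3) to $\hat b=0$. This gives (4.3) for the same power moduli with $a=a_0$, where $B$ does not depend on $b$. We may therefore assume that $a=a_0$.

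By Lemma 4.2, $\beta$ is differentially algebraic. Theorem 3.4 gives $p=\kappa=1$. Divide both moduli by $h(0)$, and suppose that they are not both linear. Then

$$w(t)=t+\varepsilon t^k+O(t^{k+1}),\qquad w_0(t)=t+\varepsilon_0t^k+O(t^{k+1}),$$

with $k\ge2$ and $(\varepsilon,\varepsilon_0)\ne(0,0)$.

*Step 1: the first correction to the boundary.* Consider an orbit on $v=\hat\beta(b,u)$, with $b>0$ small. Then $b_n/b\to0$ geometrically, uniformly in the initial point. Put $\pi_n=b_n+\gamma_n$, so that

$$\delta_n=\frac{b_n-b_{n+1}}2,\qquad \pi_{n+1}=\frac{b_n+b_{n+1}}2,\qquad \sum_{n\ge0}\delta_n\pi_{n+1}=\frac{b^2}4.$$

The recursion reads $\delta_{n+1}w_0(\pi_{n+1})=\delta_n(w(\pi_n)-w(\pi_{n+1}))$. Summation gives

$$\delta_0w(\pi_0)=\sum_{n\ge0}\big[\delta_nw(\pi_{n+1})+\delta_{n+1}(w_0-w)(\pi_{n+1})\big].$$

Divide by $b^2$ and expand as $b\to0$. By dominated convergence,

$$\hat\beta(b,u)=\frac1{4(1+u)}+b^{k-1}Y(b,u),\qquad (1+u)Y(0,u)=\Sigma(u)-\frac\varepsilon4(1+u)^{k-1},$$

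where $Y$ is analytic and

$$\Sigma(u)=\sum_{n\ge0}\big[\varepsilon\delta_n+(\varepsilon_0-\varepsilon)\delta_{n+1}\big]\pi_{n+1}^k. \tag{4.4}$$

The sum (4.4) is taken along the boundary orbit for $w=w_0=t$, with $b_0=1$ and $\gamma_0=u$.

Substitute $v=1/(4(1+u))+b^{k-1}Y$ into $P$, treating $Y$ as a differential indeterminate. The lowest nonzero coefficient in $b$ is a nonzero differential polynomial over $\mathbb C(u)$. By Lemma 4.2, it annihilates $Y(0,\cdot)$. Hence $\Sigma$ is differentially algebraic.

*Step 2: the correction is differentially transcendental.* On the orbit in (4.4) we have $4\delta_n(b_n+\gamma_n)=b_n^2$. With $b_{-1}=1+2u$, this becomes

$$\frac1{b_{n+1}}=\frac1{b_n}+\frac1{b_{n-1}}.$$

Thus $b_n=(1+s)f_n(s)$, where $f_n(s)=1/(\mu_+^n+s\mu_-^n)$ and $s$ is a Möbius function of $u$ vanishing at $u_*$. It follows that $\Sigma=((1+s)/2)^{k+1}G(s)$, where

$$G=\sum_{n\ge0}H_n,\qquad H_n=\big[\varepsilon(f_n-f_{n+1})+(\varepsilon_0-\varepsilon)(f_{n+1}-f_{n+2})\big](f_n+f_{n+1})^k.$$

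The function $G$ is meromorphic on $\mathbb C$ and holomorphic at $0$. With $\lambda=\mu_-/\mu_+$, it satisfies

$$G(s)=H_0(s)+\mu_+^{-k-1}G(\lambda s).$$

For $n\ge2$, the function $f_n$ has a simple pole at $s=-\lambda^{-n}$, where all other $f_j$ are finite and nonzero. At this point, the terms multiplying $\varepsilon_0-\varepsilon$ sum to a function asymptotic to $f_n^{k+1}$. The singular terms multiplying $\varepsilon$ are

$$(f_{n-1}-f_n)(f_{n-1}+f_n)^k+(f_n-f_{n+1})(f_n+f_{n+1})^k=(f_{n+1}-f_{n-1})\big((k-1)f_n^k+O(f_n^{k-1})\big).$$

Since $f_{n+1}-f_{n-1}=-f_{n+1}f_{n-1}/f_n$, this expression has a pole of order exactly $k-1$.

So $G$ has a pole of order $k+1$ if $\varepsilon_0\ne\varepsilon$, and of order $k-1\ge1$ if $\varepsilon_0=\varepsilon\ne0$. This holds for every $n\ge2$, so $G$ is not rational. By Proposition 2.2(c), $G$ is differentially transcendental, and so is $\Sigma$. This contradicts Step 1. ∎

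## 5. Applications

**Case 1: Lipschitz and center-Lipschitz dd**

Let the dd of $F$ have Lipschitz constant $c$ and center-Lipschitz constant $c_0<c$ on $\Omega$, in the sense of [3, (2.4), (2.5)]. Put

$$A_0=[x_0,x_{-1};F]^{-1},\quad \gamma_0=\|x_0-x_{-1}\|,\quad \delta_0=\|A_0F(x_0)\|,\quad a_0=\frac1{c_0\|A_0\|}-\gamma_0,$$

and suppose that $a_0>0$. For linear $w$, the parameter $a$ cancels from (1.3), so we may take $a=a_0$. The usual estimates for the secant method are

$$\|[x_{n+1},x_n;F]^{-1}\|\le\frac1{c_0(a_0-2t_n-\delta_n)},\qquad \|F(x_{n+1})\|\le c\,\delta_n(\gamma_n+\delta_n).$$

Together with Theorem 2.3, they give convergence to a solution of (1.1) whenever

$$\delta_0\le a_0\,\beta(\gamma_0/a_0) \tag{5.1}$$

and $\Omega$ contains the closed ball of radius $t_\infty$ about $x_0$. Condition (5.1) is necessary and sufficient for this majorant to be admissible. It therefore contains every sufficient condition for that property.

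Off the boundary, (5.1) can be decided in finitely many steps. Iterate $T$. The point is admissible if two consecutive values $v_n$ are below $v_*$. It is inadmissible if two consecutive values exceed $v_*$, or if some $v_n\ge1/2$. These claims follow from monotonicity, and Theorem 2.3 shows that the test terminates.

For example, let $c=2c_0$ and $\gamma_0=0$, so that $v_*=1-\sqrt3/2\approx0.1340$. Starting from $v_0=0.176$ gives $v_1\approx0.1160$ and $v_2\approx0.1325$. Starting from $v_0=0.178$ gives $v_2\approx0.1416$ and $v_3\approx0.1377$. Hence

$$0.176<\beta(0)<0.178,$$

whereas criterion (4.5) of [3] requires $\delta_0/a_0\le0.125$.

**Case 2: A nonlinear regularity modulus**

Let $w=w_0$ and $a=a_0$, as in [12, 13]. Theorem 4.3 applies to

$$t^p\ \ (0<p<1),\qquad \frac t{1+t},\qquad \log(1+t),\qquad 1-e^{-t},$$

and to every other nonlinear modulus of the form (4.1). For these moduli, the invariant $t_\infty$ is differentially transcendental, and so is every nonconstant analytic function of it. The implicit definition in [3, Lemma 4.3] therefore cannot be replaced by a differentially algebraic formula.

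**Remark 5.1.** (a) For $(p,\kappa)\ne(1,1)$, Theorem 3.4 also excludes implicit formulas for the boundary. Suppose that a differentially algebraic function $\Theta(u,v)\not\equiv0$, analytic near a point of $W$, vanishes on $W$. Choose the least $j$ such that $\partial_v^{j+1}\Theta$ does not vanish identically on $W$. Implicit differentiation of $\partial_v^j\Theta=0$ places all derivatives of $\beta$ in a field of finite transcendence degree, which is impossible.

(b) The theorems of Sections 2–4 concern the scalar recursion (1.3). We do not claim that the operator iteration diverges when its majorant is inadmissible. The majorization itself requires $A_n^{-1}$ to be the selected regularly continuous dd. This holds by definition for the secant method, and is an additional hypothesis for BM.

(c) Theorem 4.3 does not cover moduli outside the class (4.1), or non-power moduli with $a<a_0$.

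## Conclusion

Under (4.1) and (4.2), the generator has a nonconstant differentially algebraic invariant only when the two moduli are equal and linear. For power moduli with $a=a_0$, its exact convergence region is bounded by the stable curve of a saddle point. This curve can be computed by a simple iteration, but outside the case of equal Lipschitz constants it satisfies no algebraic differential equation.
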